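# The price of a regularization path for stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In least-squares regression, geometric averages of the iterates of stochastic gradient descent reproduce ridge regression in expectation. One stored run therefore seems to contain the whole regularization path. We ask how accurately it can deliver all of that path at once, and answer with a conservation law. For any predetermined stepsizes and any real averaging weights, the effective sample sizes $N(\lambda)$ obtained from $n$ steps satisfy $\int N(\lambda)\,d\lambda/\lambda\le(4+o(1))n$ over $1/n\ll\lambda\ll1$. Exponentially increasing stepsizes attain the bound. We also find the exact asymptotic cost of any compact set of regularization levels: an interval with endpoint ratio $\kappa$ multiplies the required sample size by $\frac14\log\kappa+O(1)$. For prediction under unknown smoothness, the best rate available from one run followed by validation is the minimax rate with $n$ replaced by $n/\log n$.

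## 1 Introduction

Averaging the iterates of stochastic gradient descent (SGD) is a classical way to reduce their variance (Ruppert, 1988; Polyak and Juditsky, 1992). For least squares it yields optimal rates in finite dimension (Bach and Moulines, 2013) and in Hilbert spaces (Dieuleveut and Bach, 2016; Mücke et al., 2019). For smooth targets, these Hilbert-space results tune the algorithm to the smoothness. So do the recent horizon-free schedules of Meterez et al. (2026).

Neu and Rosasco (2018) suggested a way to postpone such tuning. They showed that geometrically decaying weights turn unregularized SGD into ridge regression in expectation, and proposed to run SGD once and validate over averages afterwards. Wu et al. (2020) extended the construction to variable stepsizes and other optimizers, describing it as adjustable regularization "for free". Jolakoski (2026) studies a continuous-time version. The guarantees in these works concern one regularization level at a time. To our knowledge, it has not been asked whether different levels compete for the same samples.

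In this paper we show that they do, and we determine the exchange rate. A run of $n$ steps provides a budget of $4n$, which the stepsizes distribute along the axis $\log\lambda$. No choice of weights enlarges this budget. An exponential warm-up with geometric averaging spreads all of it evenly, while every non-increasing schedule loses a polynomial factor. The same constraint governs prediction. Up to constants, a run that serves $K$ distinguishable smoothness levels must be as long as $K$ separately tuned runs together.

The closest lower bounds we know are those of Shen and Li (2026), for convex averages under prescribed stepsizes and additive noise. They use the influence coefficients of Section 3 and replicate noise directions to handle data-dependent weights. They also obtain a logarithm by dividing a batch budget among time scales. Our prediction bounds use analogues of these devices. Here, however, the stepsizes are optimized, the weights may have either sign, and the noise is that of random-design regression. The main tool is an identity that bounds the variance of any average from below by the curvature of its spectral filter.

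Section 2 defines the effective sample size, and Section 3 bounds it for geometric averaging. Section 4 states and discusses the main results. Section 5 proves the conservation law, and the appendices contain the remaining proofs.

**Notation.** We work in an infinite-dimensional separable Hilbert space $\mathcal H$. We write $v\otimes v$ for the outer product, $\preccurlyeq$ for the positive semidefinite order, and $\|v\|_\Sigma^2=\langle v,\Sigma v\rangle$. The Euclidean norm of a sequence $p$ is $|p|$.

## 2 Preliminaries

Let $(x_t,y_t)_{t\le n}$ be independent draws from a distribution $\mathcal D$ with finite second moments, and let $\Sigma=\mathbb E[x\otimes x]$. We assume that the risk $R(w)=\mathbb E(\langle w,x\rangle-y)^2$ has a minimizer, and let $w^*$ be the one of least norm. The excess risk is $\Delta(w)=\|w-w^*\|_\Sigma^2$. The residual $\varepsilon=y-\langle w^*,x\rangle$ satisfies $\mathbb E[\varepsilon x]=0$. Throughout we make the two assumptions used by Neu and Rosasco (2018), with $x$ rescaled so that the first constant is one.

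**Assumption 1.** $\mathbb E[\|x\|^2\,x\otimes x]\preccurlyeq\Sigma$. In particular, $\operatorname{tr}\Sigma\le1$.

**Assumption 2.** $\mathbb E[\varepsilon^2\,x\otimes x]\preccurlyeq\sigma^2\Sigma$ for some $\sigma\ge0$.

A *schedule* is a deterministic vector $\eta\in[0,1/2]^n$. We put $\bar\eta=\max_t\eta_t$ and call $\tau_t=\eta_1+\dots+\eta_t$ the *time* of step $t$. The iterates and their averages are
$$
w_0=0,\qquad w_t=w_{t-1}-\eta_t(\langle x_t,w_{t-1}\rangle-y_t)x_t,\qquad w(a)=\sum_{t=0}^na_tw_t ,
$$
where $a\in\mathbb R^{n+1}$ is deterministic and otherwise unrestricted. The ridge solution and its degrees of freedom are
$$
w^*_\lambda=(\Sigma+\lambda I)^{-1}\Sigma w^*,\qquad d_\lambda=\operatorname{tr}[\Sigma^2(\Sigma+\lambda I)^{-2}].
$$
Since $\Sigma\preccurlyeq I$, we have $\|w^*_\lambda\|_\Sigma\le\|w^*\|\sqrt{d_\lambda}$.

**Definition.** The *effective sample size* $N_\eta(\lambda)$ is the supremum of the $N>0$ for which some $a$ satisfies
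$$
\mathbb E\|w(a)-w^*_\lambda\|_\Sigma^2\le\frac{(\sigma+\|w^*\|)^2\,d_\lambda}{N}\tag{1}
$$
for all $\mathcal D$ and $\sigma$ obeying Assumptions 1 and 2.

To understand the normalization, take $w^*=0$ and independent centered noise of variance $\sigma^2$. The idealized ridge estimator $(\Sigma+\lambda I)^{-1}\frac1N\sum_{t\le N}x_ty_t$ then satisfies (1) with equality.

The function $N_\eta^{-1/2}$ is continuous. Indeed, $\|w^*_\lambda-w^*_\mu\|_\Sigma\le|1-\lambda/\mu|\,\|w^*\|\sqrt{d_\lambda}$, and $d_\mu/d_\lambda\to1$ uniformly in $\Sigma$ as $\mu\to\lambda$.

## 3 Geometric averaging is importance sampling in time

We first describe an arbitrary average. For $s\in[0,1]$, let $\Pi_{j,t}(s)=\prod_{i=j+1}^t(1-\eta_is)$ and $\Pi_t=\Pi_{0,t}$. Telescoping gives $\sum_{j=1}^t\eta_js\,\Pi_{j,t}(s)=1-\Pi_t(s)$. Define
$$
H_j(s)=\sum_{t=j}^na_t\Pi_{j,t}(s),\qquad h_j(s)=\eta_jH_j(s),
$$
$$
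\phi(s)=\sum_{t=0}^na_t-H_0(s)=s\sum_{j=1}^nh_j(s),\qquad v(s)=s^2\sum_{j=1}^nh_j(s)^2 .
$$
Here $h_j$ is the influence of sample $j$, $\phi$ is the spectral filter, and $v$ is the variance profile.

**Lemma 1.** *Let $\theta_t=w_t-w^*$ and $\xi_t=\varepsilon_tx_t+(\Sigma-x_t\otimes x_t)\theta_{t-1}$. The $\xi_t$ are martingale differences, and*
$$
w(a)=\phi(\Sigma)w^*+\sum_{j=1}^nh_j(\Sigma)\xi_j.\tag{2}
$$
*With $\bar\sigma=\sigma+\max\{\|w^*\|,2\sigma\sqrt{\bar\eta}\}$, we have $\mathbb E[\xi_t\otimes\xi_t]\preccurlyeq\bar\sigma^2\Sigma$, and hence*
$$
\mathbb E\|w(a)-\phi(\Sigma)w^*\|_\Sigma^2\le\bar\sigma^2\operatorname{tr}v(\Sigma).
$$
*If $\varepsilon$ is centered, independent of $x$ and of variance $\sigma^2$, the left side is at least $\sigma^2\operatorname{tr}v(\Sigma)$.*

*Proof.* Unrolling $\theta_t=(I-\eta_t\Sigma)\theta_{t-1}+\eta_t\xi_t$ gives (2). Put $B=\bar\sigma-\sigma$ and suppose that $\mathbb E[\theta_{t-1}\otimes\theta_{t-1}]\preccurlyeq B^2I$, as is true for $t=1$. For every $z$,
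$$
\mathbb E\langle z,(\Sigma-x_t\otimes x_t)\theta_{t-1}\rangle^2\le\mathbb E[\langle z,x_t\rangle^2\langle x_t,\theta_{t-1}\rangle^2]\le B^2\|z\|_\Sigma^2 .
$$
Minkowski's inequality now gives $\mathbb E[\xi_t\otimes\xi_t]\preccurlyeq\bar\sigma^2\Sigma$. Moreover,
$$
(I-\eta_t\Sigma)^2\preccurlyeq I-\tfrac32\eta_t\Sigma,\qquad \eta_t\bar\sigma^2\le\big(\tfrac12+\tfrac1{\sqrt2}\big)^2B^2\le\tfrac32B^2 .
$$
Thus $\mathbb E[\theta_t\otimes\theta_t]\preccurlyeq B^2I$, which closes the induction. For independent centered noise, the two terms of $\xi_t$ are uncorrelated, so $\mathbb E[\xi_t\otimes\xi_t]\succcurlyeq\sigma^2\Sigma$. ∎

We use the geometric weights of Neu and Rosasco (2018) in the variable-stepsize form of Wu et al. (2020), with the leftover mass on the last iterate:
$$
\alpha_t=\prod_{j=1}^t\frac1{1+\lambda\eta_j},\qquad p_t=\alpha_{t-1}-\alpha_t=\lambda\eta_t\alpha_t,\qquad \widetilde w_\lambda=\sum_{t=1}^np_tw_{t-1}+\alpha_nw_n .
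$$

**Proposition 1.** *The average $\widetilde w_\lambda$ satisfies (1) with $N^{-1/2}=(1+2\sqrt{\bar\eta})(|p|+2\alpha_n)$.*

*Proof.* We have $H_n=\alpha_n$ and $H_{j-1}(s)=p_j+(1-\eta_js)H_j(s)$. Backward induction gives
$$
H_j(s)=\frac{\lambda\alpha_j+s\,\alpha_n\Pi_{j,n}(s)}{s+\lambda}.
$$
Since $\sum_j\eta_js\,\Pi_{j,n}(s)\le1$, it follows that $\sqrt{v(s)}\le\frac{s}{s+\lambda}(|p|+\alpha_n)$. Also $\phi(s)=\frac s{s+\lambda}(1-\alpha_n\Pi_n(s))$, so $\|\phi(\Sigma)w^*-w^*_\lambda\|_\Sigma\le\alpha_n\|w^*\|\sqrt{d_\lambda}$. Apply Lemma 1 with $\bar\sigma\le(1+2\sqrt{\bar\eta})(\sigma+\|w^*\|)$. ∎

The quantity $|p|^{-2}$ is the usual effective sample size of importance sampling. The schedule places the samples at the times $\tau_t$, and the average reweights them towards the density $\pi_\lambda(\tau)=\lambda e^{-\lambda\tau}$. To serve many values of $\lambda$, it is natural to space the times evenly on a logarithmic scale.

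**Proposition 2.** *If $\eta_t=\eta_1(1+\beta)^{t-1}$ with $\beta\ge0$, then $|p|^2\le\lambda\eta_1/2+\beta/4$ for every $\lambda>0$.*

*Proof.* Use $2\lambda\eta_t\alpha_t^2\le\alpha_{t-1}^2-\alpha_t^2$, sum by parts, and use the same inequality again:
$$
|p|^2\le\frac\lambda2\sum_{t=1}^n\eta_t(\alpha_{t-1}^2-\alpha_t^2)\le\frac{\lambda\eta_1}2+\frac\beta2\sum_{t=1}^{n-1}\lambda\eta_t\alpha_t^2\le\frac{\lambda\eta_1}2+\frac\beta4 .\qquad∎
$$

## 4 Main results: The cost of sharing a trajectory

Our first result shows that the constant $4$ in Proposition 2 cannot be improved by any schedule or any weights.

**Theorem 1 (conservation law).** *Let $256/n\le\lambda_-<\lambda_+\le1/2$. Every schedule satisfies*
$$
\int_{\lambda_-}^{\lambda_+}N_\eta(\lambda)\,\frac{d\lambda}\lambda\le4n\,e^{2\lambda_+}\big(1+5(n\lambda_-)^{-1/4}\big)^2.\tag{3}
$$
*Furthermore, as $n\to\infty$,*
$$
\sup_\eta\ \inf_{(\log n)^4/n\,\le\,\lambda\,\le\,1}N_\eta(\lambda)=(4+o(1))\frac n{\log n},\tag{4}
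$$
*and this value is attained by geometric averaging with the exponential warm-up*
$$
\eta_t=\frac1{n\log n}\Big(1+\frac{\log n}n\Big)^{t-1}.\tag{5}
$$

For a fixed set $\Lambda$ of regularization levels, the price can be computed exactly. Define
$$
\mathcal C(\Lambda)=\inf_q\ \sup_{\lambda\in\Lambda}\int_0^\infty\frac{\pi_\lambda(\tau)^2}{q(\tau)}\,d\tau ,
$$
where $q$ ranges over probability densities. In information theory, $\log\mathcal C(\Lambda)$ is the minimax order-two Rényi redundancy of the family $(\pi_\lambda)$ (van Erven and Harremoës, 2014). Similar problems arise in maximin experimental design (Braess and Dette, 2007).

**Theorem 2 (exact price).** *For every nonempty compact $\Lambda\subset(0,1]$,*
$$
\lim_{n\to\infty}\ \sup_\eta\ \inf_{\lambda\in\Lambda}\frac{N_\eta(\lambda)}n=\frac1{\mathcal C(\Lambda)},
$$
*and geometric averaging attains the limit. If $\Lambda=[\lambda_-,\kappa\lambda_-]$, then*
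$$
\tfrac14\log\kappa\le\mathcal C(\Lambda)\le\tfrac14\log\kappa+3 .
$$

A user interested in prediction needs only one good average, and that average need not resemble a ridge solution. Our third result shows that the price remains.

Fix $b\in(0,1)$. For $r\ge1/2$, let $\mathcal P(r)$ be the class of distributions with $\sigma=1$ such that the eigenvalues of $\Sigma$ satisfy $s_i\le i^{-1/b}$ and $w^*=\Sigma^{r-1/2}z$ for some $\|z\|\le1$. Under such conditions, the minimax rate for $m$ samples is
$$
\rho_r(m)=m^{-2r/(2r+b)}
$$
(Caponnetto and De Vito, 2007; Blanchard and Mücke, 2018).

**Theorem 3 (prediction).** *Fix $\bar r>1/2$. There are $c,C,m_0>0$, depending only on $b$ and $\bar r$, with the following property. Let $m\ge m_0$, let $S\subset[1/2,\bar r]$ be nonempty, and let $K$ be the least number of intervals of length $1/\log m$ that cover $S$.*

*(a) If $n\ge CmK$, there is one schedule such that, for each $r\in S$, some convex weights $a$ give $\sup_{\mathcal P(r)}\mathbb E\Delta(w(a))\le\rho_r(m)$.*

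*(b) If $n\le cmK$, then for every schedule there are $r\in S$ and $\mathcal D\in\mathcal P(r)$ with $\mathbb E\Delta(w(a))>\rho_r(m)$ for all $a\in\mathbb R^{n+1}$. The law of $(x,\varepsilon)$ can be fixed in advance, depending only on $b$.*

*(c) If $n\le cmK$, then for every schedule there are $r\in S$ and $\mathcal D\in\mathcal P(r)$ such that every deterministic set $\mathcal A\subset\mathbb R^{n+1}$ with at most $\exp(m^c)$ elements satisfies*
$$
\mathbb P\Big[\min_{a\in\mathcal A}\Delta(w(a))>\rho_r(m)\Big]\ge1-\exp(-m^c).
$$

### 4.1 Discussion

**Comparison with earlier bounds.** Setting $\beta=0$ in Proposition 2 recovers the factor of order $\eta\lambda$ in the variance bound of Neu and Rosasco (2018). That term, like the deviation bound of Wu et al. (2020), does not decrease as the run gets longer. The schedule (5) replaces it by $(1+o(1))\log n/(4n)$ on almost the whole range $[1/n,1]$, and Theorem 1 shows that this is optimal.

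**What does a single run save?** Since $\mathcal C(\{\lambda\})=1$, the number $\mathcal C(\Lambda)$ measures cost in units of one dedicated run. On a wide interval, each factor $e^4\approx55$ in $\lambda$ costs one more unit. Compared with retraining on a grid of ratio $2$ at equal accuracy, a shared trajectory saves a factor $4/\log2\approx5.8$ in gradient evaluations. This saving stays bounded however wide the interval is.

**Is the warm-up necessary?** Yes. Without it, the price is polynomial in $\kappa$.

**Proposition 3.** *If $\eta_1\ge\dots\ge\eta_n$ and $\lambda_-<\lambda_+=\kappa\lambda_-\le1/2$, then, for an absolute constant $C$,*
$$
\min\{N_\eta(\lambda_-),N_\eta(\lambda_+)\}\le C(n\kappa^{-2/3}+1/\lambda_-).
$$

*Proof.* Apply Lemma 4 of Section 5 with $\delta=1/2$. We have $f_{1/2}(z)\le\min\{z,e^{-z/2}\}$ and $j\tau_n/n\le\tau_j\le\tau_n$. Therefore
$$
\sum_jf_{1/2}(\lambda\tau_j)^2\le n\min\{(\lambda\tau_n)^2,(\lambda\tau_n)^{-1}\}.
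$$
Finally, $\min\{(\lambda_-\tau_n)^2,(\lambda_+\tau_n)^{-1}\}\le\kappa^{-2/3}$. ∎

**Adapting to unknown smoothness.** If $S$ is a nondegenerate interval, then $K\asymp\log m$. By Theorem 3(c), validation over averages of one run cannot beat the rate $\rho_r(n/\log n)$ simultaneously for all $r\in S$. This holds even if all $O(n^2)$ averaging windows are tried and their risks are known exactly. The same warm-up as before attains this rate.

**Proposition 4.** *Run the schedule (5) and hold out $n$ further samples. There is a rule, depending on neither $r$ nor $b$, that selects one of $O(\log n)$ convex averages and achieves $\Delta(\widehat w)=O_{\mathbb P}(\rho_r(n/\log n))$ on $\mathcal P(r)$, for every $r\ge1/2$ and $b\in(0,1)$.*

It also follows that a sequence of schedules, one for each $n$, can achieve $\sup_{\mathcal P(r)}\inf_a\mathbb E\Delta(w(a))=O(\rho_r(n))$ for *at most countably many* $r$. To see this, fix an integer $A$ and consider the $r\le A$ for which this risk is below $\rho_r(n/A)$ for all $n\ge A$. By Theorem 3(b), their covering numbers stay bounded as the scale shrinks, so there are finitely many.

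This logarithm is a computational price, in contrast with the information-theoretic prices of adaptivity of Carmon and Hinder (2024). It disappears if one may run $O(\log n)$ copies of SGD on the same data.

**Open questions.** Our lower bounds concern plain SGD with predetermined stepsizes. They do not cover momentum, or data-dependent updates such as those of Orabona (2014). Some restriction on data-dependent weights is unavoidable, because the span of the iterates generically contains every $x_t$, and hence the empirical ridge estimator. We do not know whether another linear method with one gradient per sample can deliver the whole path at bounded cost.

## 5 The proof of Theorem 1

The key identity expresses the slopes of the filter as inner products of the influences with vectors that do not depend on the weights.

**Lemma 2.** *For all weights $a$, all $s,\mu\in[0,1]$ and all $J\le n$,*
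$$
(s-\mu)\sum_{j=1}^Jh_j(s)\Pi_{j-1}(\mu)=\phi(s)-\phi(\mu)-\Pi_J(\mu)\big(H_J(\mu)-H_J(s)\big).
$$
*The last term vanishes when $J=n$.*

*Proof.* Put $U_j=\Pi_j(\mu)(H_j(\mu)-H_j(s))$. From $H_{j-1}(s)=a_{j-1}+(1-\eta_js)H_j(s)$ we get
$$
U_{j-1}-U_j=(s-\mu)h_j(s)\Pi_{j-1}(\mu).
$$
Sum over $j$ and note that $U_0=\phi(s)-\phi(\mu)$. Since $H_n=a_n$ is constant, $U_n=0$. ∎

Next we test (1) on one-dimensional problems.

**Lemma 3.** *If $a$ satisfies (1) for all admissible $\mathcal D$ and $\sigma$, then for every $s\in(0,1]$,*
$$
\Big|\phi(s)-\frac s{s+\lambda}\Big|\le\frac1{2\sqrt{\lambda N}},\qquad\sum_jh_j(s)^2\le\frac1{N(s+\lambda)^2}.
$$

*Proof.* Let $x=\sqrt s\,e$ for a unit vector $e$, so that $d_\lambda=s^2/(s+\lambda)^2$. Taking $w^*=e$ and $\sigma=0$ bounds the first quantity by $\sqrt s/((s+\lambda)\sqrt N)$, and $s+\lambda\ge2\sqrt{s\lambda}$. Taking $w^*=0$ and $y$ a random sign gives $v(s)\le d_\lambda/N$ by Lemma 1. ∎

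The ridge filter bends near $s=\lambda$. The next lemma shows that only samples placed at times of order $1/\lambda$ can pay for this curvature.

**Lemma 4.** *Let $\lambda,\delta\in(0,1/2]$ and $f_\delta(z)=e^{-(1-\delta)z}-e^{-(1+\delta)z}$. Then*
$$
\sqrt{N_\eta(\lambda)}\le\frac{2e^\lambda}\delta\Big(\sum_{j=0}^{n-1}f_\delta(\lambda\tau_j)^2\Big)^{1/2}+\frac8{\delta^2\sqrt\lambda}.
$$

*Proof.* Let $a$ satisfy (1). Put $\mu_\pm=(1\pm\delta)\lambda$ and $D_j=\Pi_{j-1}(\mu_-)-\Pi_{j-1}(\mu_+)$. Two applications of Lemma 2 give
$$
2\phi(\lambda)-\phi(\mu_-)-\phi(\mu_+)=\delta\lambda\sum_jh_j(\lambda)D_j .
$$
For the filter $s/(s+\lambda)$, the left side would equal $\delta^2/(4-\delta^2)$. Lemma 3 and the Cauchy–Schwarz inequality therefore yield
$$
\frac{\delta^2}4-\frac2{\sqrt{\lambda N}}\le\frac{\delta|D|}{2\sqrt N}.
$$
For $\mu\le\mu_+$ we have
$$
0\le-\Pi_j'(\mu)=\sum_{i\le j}\eta_i\prod_{l\le j,\ l\ne i}(1-\eta_l\mu)\le\tau_je^{-\mu(\tau_j-1/2)}\le e^\lambda\tau_je^{-\mu\tau_j}.
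$$
Integrating over $[\mu_-,\mu_+]$ gives $0\le D_j\le e^\lambda f_\delta(\lambda\tau_{j-1})$. Substitute this and rearrange. ∎

Each sample contributes at most a fixed amount to the integral over $\log\lambda$, wherever it is placed. Indeed, for every $\tau>0$, Frullani's formula gives
$$
\int_0^\infty f_\delta(\lambda\tau)^2\,\frac{d\lambda}\lambda=-\log(1-\delta^2)\le\frac{\delta^2}{1-\delta^2},
$$
and the integral is zero for $\tau=0$. Minkowski's inequality in $L^2(d\lambda/\lambda)$ turns Lemma 4 into
$$
\Big(\int_{\lambda_-}^{\lambda_+}N_\eta(\lambda)\frac{d\lambda}\lambda\Big)^{1/2}\le2e^{\lambda_+}\sqrt n\,(1+\delta^2)+\frac8{\delta^2\sqrt{\lambda_-}}.
$$
Choosing $\delta^2=(n\lambda_-)^{-1/4}\le1/4$ proves (3). Taking $\lambda_-=(\log n)^4/n$ and $\lambda_+=1/\log n$ in (3) gives the upper bound in (4).

For the lower bound, the schedule (5) has $\bar\eta\le1/\log n$ and $\tau_n=(1-o(1))n/(\log n)^2$. Uniformly over the range in (4), we then have $\alpha_n\le e^{-\lambda\tau_n/2}=o(1/n)$. Proposition 2 gives $|p|^2\le(1+o(1))\log n/(4n)$, and Proposition 1 completes the proof. ∎

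## Appendix A. The proof of Theorem 2

### A.1 Attaining the limit

Let $q$ be a density with $\int\pi_\lambda^2/q\le C'$ for all $\lambda\in\Lambda$. Divide $[0,n^{1/4}]$ into $\lceil n^{3/4}\rceil$ equal cells. Subdivide them at the quantiles of $q$ of orders $i/M$, where $M=n-\lceil n^{3/4}\rceil$. This gives at most $n$ cells $I_t$, each of $q$-mass at most $1/M$. Use their lengths as stepsizes, padding with zeros.

Then $\bar\eta\le n^{-1/2}$ and $\sum_t\eta_t^2\le n^{-1/4}$. Since $\log(1+z)\ge z-z^2/2$, we have $\alpha_t\le(1+o(1))e^{-\lambda\tau_t}$ uniformly in $t$ and $\lambda\le1$. Consequently,
$$
p_t^2\le(1+o(1))\Big(\int_{I_t}\pi_\lambda\Big)^2\le\frac{1+o(1)}M\int_{I_t}\frac{\pi_\lambda^2}q .
$$
Thus $|p|^2\le(1+o(1))C'/n$ and $\alpha_n=o(1/n)$, uniformly on $\Lambda$. Proposition 1 gives $N_\eta(\lambda)\ge(1-o(1))n/C'$.

### A.2 The converse

Let $\nu>0$. Suppose that for infinitely many $n$, some schedule has $N_\eta(\lambda)>\nu n$ for all $\lambda\in\Lambda$. We show that $\mathcal C(\Lambda)\le1/\nu$.

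Let $J$ be the first index with $\eta_J>n^{-1/4}$, or $J=n$ if there is none. Let $Q_n$ put mass $1/n$ at each of $\tau_0,\dots,\tau_{J-1}$. Along a subsequence, $Q_n$ converges against functions in $C_0[0,\infty)$ to a measure $Q$ of mass at most one. This measure does not depend on $\lambda$.

Fix $\lambda\in\Lambda$ and weights satisfying (1) with $N=\nu n$. Let $\mu\in(0,1]\setminus\{\lambda\}$. If $J<n$, Lemma 3 shows that $H_J=h_J/\eta_J$ is $O(n^{-1/4})$ at both $\lambda$ and $\mu$. So the last term in Lemma 2 tends to zero in every case, and Lemmas 2 and 3 give
$$
2\lambda\sum_{j\le J}h_j(\lambda)\Pi_{j-1}(\mu)\longrightarrow\frac\lambda{\lambda+\mu}=\int_0^\infty e^{-\mu\tau}\pi_\lambda(\tau)\,d\tau .
$$

For $j\le J$, the product $\Pi_{j-1}$ contains only steps of size at most $n^{-1/4}$. The bounds $e^{-z-z^2}\le1-z\le e^{-z}$ on $[0,1/2]$ then give $|\Pi_{j-1}(\mu)-e^{-\mu\tau_{j-1}}|\le n^{-1/4}$. Also $\sum_j|h_j(\lambda)|=O(1)$ by Lemma 3. Hence
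$$
2\lambda\sum_{j\le J}h_j(\lambda)f(\tau_{j-1})\longrightarrow\int f\pi_\lambda
$$
for every finite linear combination $f$ of these exponentials. Cauchy–Schwarz and Lemma 3 yield
$$
\nu\Big(\int f\pi_\lambda\Big)^2\le\int f^2\,dQ.\tag{6}
$$

Such combinations are dense in $C_0[0,\infty)$, since a finite signed measure whose Laplace transform vanishes on an interval is zero. In turn, $C_0[0,\infty)$ is dense in $L^2(Q+\pi_\lambda\,d\tau)$. So (6) holds for all bounded Borel $f$.

Let $q$ be the density of the absolutely continuous part of $Q$. Take $f=\min\{\pi_\lambda/q,A\}$, set to zero on a null set carrying the singular part. Then $\int f^2dQ\le\int f\pi_\lambda$, so (6) gives $\int f\pi_\lambda\le1/\nu$. Letting $A\to\infty$ yields $\int\pi_\lambda^2/q\le1/\nu$ for every $\lambda\in\Lambda$. Normalizing $q$ can only decrease these integrals.

### A.3 Intervals

Rescaling time leaves $\mathcal C$ unchanged, so we may take $\Lambda=[1,\kappa]$. Suppose that $\int\pi_\lambda^2/q\le C'$ on $\Lambda$. By Cauchy–Schwarz,
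$$
\frac1{16}=\Big(\int\lambda\tau e^{-\lambda\tau}\pi_\lambda(\tau)\,d\tau\Big)^2\le C'\int(\lambda\tau)^2e^{-2\lambda\tau}q(\tau)\,d\tau .
$$
Integrating against $d\lambda/\lambda$ gives $\frac1{16}\log\kappa\le C'/4$.

For the upper bound, let $g(\tau)=\tau+\kappa^{-1}g_1(\kappa\tau)+g_2(\tau)$, where
$$
g_1=\tfrac1{12}\mathbf 1_{[0,1/2)}-\tfrac14\mathbf 1_{[1/2,1)},\qquad g_2(\tau)=\tfrac12(\tau-1)_+^2-\tfrac12\mathbf 1_{[1,2)}(\tau).
$$
The Laplace transforms of $g_1$ and $g_2$ are
$$
\frac{1-e^{-z/2}}z\Big(\frac1{12}-\frac{e^{-z/2}}4\Big)\qquad\text{and}\qquad e^{-z}\Big(\frac1{z^3}-\frac{1-e^{-z}}{2z}\Big).
$$
The first is nonpositive for $0<z\le2$ and the second for $z\ge2$. Hence $\int\pi_\lambda^2g\le\int\pi_\lambda^2\tau=1/4$ on $\Lambda$.

The function $g$ is positive. Splitting the integral at $1/(2\kappa)$, $1/\kappa$, $1$ and $2$ gives $\int1/g\le6+2+\log\kappa+2+2$. Taking $q\propto1/g$ yields $\mathcal C(\Lambda)\le\frac14\log\kappa+3$. ∎

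## Appendix B. The proof of Theorem 3

Constants in this appendix depend only on $b$ and $\bar r$, and $m$ is sufficiently large.

### B.1 Part (a)

We use tail averaging measured in time. For $1\le T\le\tau_n$, let $\overline w_T$ be the convex average with $a_0=0$ and
$$
a_t=\tfrac2T\,\operatorname{length}\big([\tau_{t-1},\tau_t]\cap[T/2,T]\big).
$$

**Lemma 5.** *Let $M\ge1$, and suppose that $\eta_j\le T/M$ whenever $\tau_{j-1}<T$. On $\mathcal P(r)$,*
$$
\mathbb E\Delta(\overline w_T)\le C_1\big(T^{-2r}+T^b/M\big),\qquad\mathbb E\|\overline w_T\|^2\le C_1\big(1+T^{1+b}/M\big).
$$

*Proof.* If $a_t>0$, then $T/2\le\tau_t\le2T$. Hence $0\le1-\phi(s)\le e^{-sT/2}$ and $\phi(s)\le2\min\{1,sT\}$. The function $H_j$ vanishes unless $\tau_{j-1}<T$. It satisfies $0\le H_j\le1$ and
$$
H_j(s)\le\frac2T\Big(\eta_j+\sum_{t>j}\eta_t\Pi_{j,t-1}(s)\Big)\le\frac2T\Big(\frac12+\frac1s\Big)\le\frac3{sT}.
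$$
Thus $sh_j(s)\le\frac3M\min\{1,sT\}$, and
$$
v(s)\le\phi(s)\max_jsh_j(s)\le\tfrac6M\min\{1,sT\}^2 .
$$
Since $\sum_i\min\{1,s_iT\}=O(T^b)$, we obtain $\sum_iv(s_i)=O(T^b/M)$ and $\sum_iv(s_i)/s_i=O(T^{1+b}/M)$. The squared prediction bias is at most $\sup_ss^{2r}e^{-sT}=O(T^{-2r})$, and $\|\phi(\Sigma)w^*\|\le1$. Both claims follow from Lemma 1. ∎

Let $M=\lceil C_2m\rceil$, and let $T(r)$ be the largest power of two not exceeding $M^{1/(2r+b)}$. On $S$, this function takes $O(K)$ values $T_1<T_2<\cdots$. With $T_0=0$, cross each interval $[T_{k-1},T_k]$ in $M$ equal steps, and then pad with zeros. This uses $O(mK)$ steps, each at most $M^{-b/(1+b)}\le1/2$. Lemma 5 gives $\mathbb E\Delta(\overline w_{T(r)})=O(\rho_r(M))$, which is at most $\rho_r(m)$ when $C_2$ is large.

### B.2 Part (b)

**The distribution.** Put $\gamma=(1-4^{-b})/2$. For each $k\ge k_0$, let $\Sigma$ have the eigenvalue $\mu_k=4^{-k}$ with multiplicity $\nu_k=\lceil\gamma4^{bk}\rceil$. Choose $k_0\ge1$ so large that $\gamma4^{bk_0}\ge1$ and $\operatorname{tr}\Sigma\le1$. Since $\sum_{j\le k}\nu_j\le4^{bk}$, we have $s_i\le i^{-1/b}$.

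Let $x=\sum_i\sqrt{s_i}\,\zeta_ie_i$, where the $e_i$ are orthonormal and the $\zeta_i$ and $\varepsilon$ are independent random signs. For $\ell\ge k_0$, let $w^*=\Sigma^{r-1/2}z$. Here $z$ has coordinates $(2\nu_k)^{-1/2}$ in the two eigenspaces $k\in\{\ell,\ell+1\}$, and zero elsewhere. This distribution belongs to $\mathcal P(r)$. By Lemma 1,
$$
\mathbb E\Delta(w(a))\ge L:=\frac12\sum_{k=\ell}^{\ell+1}\mu_k^{2r}\big(1-\phi(\mu_k)\big)^2+\sum_{k\ge\ell}\nu_kv(\mu_k).\tag{7}
$$

**The budget.** Define
$$
G_k=\sum_{j=0}^{n-1}\big(\Pi_j(\mu_{k+1})-\Pi_j(\mu_{k-1})\big)^2,\qquad W_\ell=\sum_{k>\ell}4^{-b(k-\ell)}G_k .
$$
These numbers depend only on the schedule. Each $\Pi_j$ is non-increasing with values in $[0,1]$, so telescoping gives
$$
\sum_{k\ge1}G_k\le2n,\qquad\sum_{\ell\ge0}W_\ell\le\frac{2n}{4^b-1}.\tag{8}
$$

**Lemma 6.** *For all $a\in\mathbb R^{n+1}$, we have $L\ge c_1/(4^{2r\ell}+4^{-b\ell}W_\ell)$.*

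*Proof.* Consider the line through $(\mu_k,\phi(\mu_k))$ and $(\mu_{k+1},\phi(\mu_{k+1}))$. Its value at zero is
$$
u_k=\tfrac43\phi(\mu_{k+1})-\tfrac13\phi(\mu_k).
$$
Since $\phi$ is a polynomial with $\phi(0)=0$, we have $u_k\to0$. The lines with indices $k-1$ and $k$ meet at $\mu_k$, and Lemma 2 gives both slopes. Therefore
$$
|u_{k-1}-u_k|=\Big|\mu_k\sum_jh_j(\mu_k)\big(\Pi_{j-1}(\mu_{k+1})-\Pi_{j-1}(\mu_{k-1})\big)\Big|\le\sqrt{v(\mu_k)G_k}.
$$
Summing over $k>\ell$ and using Cauchy–Schwarz gives
$$
u_\ell^2\le L\sum_{k>\ell}G_k/\nu_k\le\gamma^{-1}4^{-b\ell}W_\ell L .
$$
The first sum in (7) gives $(1-u_\ell)^2\le C_34^{2r\ell}L$. Finally, $u_\ell^2+(1-u_\ell)^2\ge1/2$. ∎

**Choosing the smoothness.** Fix an integer $\ell_0\ge0$ with $c_14^{\ell_0}>16$, and set
$$
\ell(r)=\Big\lfloor\frac{\log_4m}{2r+b}\Big\rfloor-\ell_0 .
$$
This is at least $k_0$ for large $m$. Each level set of $\ell(\cdot)$ in $[1/2,\bar r]$ has diameter $O(1/\log m)$, so $\ell(\cdot)$ takes at least $c_2K$ values on $S$.

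If $n\le cmK$ with $c$ small, (8) provides an $r\in S$ with $W_{\ell(r)}\le4^{-2\ell_0-1}m$. For $\ell=\ell(r)$, both terms in the denominator of Lemma 6 are then at most $4^{-\ell_0}/\rho_r(m)$. Hence
$$
L>8\rho_r(m)\quad\text{for every }a,\tag{9}
$$
and (7) proves part (b).

### B.3 Part (c)

We use three standard inequalities. Let $p\ge2$, and write $\|\cdot\|_p$ for the $L^p$ norm.

1. Hilbert-valued martingale differences satisfy $\|\sum_jZ_j\|_p\le p(\sum_j\|Z_j\|_p^2)^{1/2}$ (Burkholder, 1988, followed by Minkowski's inequality).
2. Independent signs satisfy $\|\sum_i\beta_i\zeta_i\|_p\le\sqrt p\,|\beta|$ (Khintchine's inequality).
3. Independent nonnegative variables satisfy $\mathbb P[\sum_i(\mathbb EZ_i-Z_i)\ge t]\le\exp(-t^2/(2\sum_i\mathbb EZ_i^2))$ (Maurer, 2003).

Keep $r$, $\ell$ and $w^*$ from (9), but delete the eigenspaces with $k<\ell$. This leaves $L$ unchanged and makes $\omega^2:=\operatorname{tr}\Sigma=O(4^{-(1-b)\ell})$. Both $\nu_\ell$ and $1/\omega$ are at least a fixed positive power of $m$.

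Fix $a$. By (2), $\Sigma^{1/2}(w(a)-w^*)=X+Y$, where
$$
X=\Sigma^{1/2}(\phi(\Sigma)-I)w^*+\sum_j\varepsilon_j\Sigma^{1/2}h_j(\Sigma)x_j,\qquad Y=\sum_j\Sigma^{1/2}h_j(\Sigma)(\Sigma-x_j\otimes x_j)\theta_{j-1}.
$$

**The term $X$.** The products $\varepsilon_j\zeta_{j,i}$ are independent signs, so the coordinates $X_i$ are independent. They satisfy $\sum_i\mathbb EX_i^2=L$ and $\mathbb EX_i^4\le3(\mathbb EX_i^2)^2$. Their second moments are constant on each eigenspace, so $\mathbb EX_i^2\le L/\nu_\ell$. Inequality 3 gives
$$
\mathbb P[\|X\|^2\le L/2]\le e^{-\nu_\ell/24}.
$$

**The term $Y$.** Let $p=\omega^{-1/3}$ and $\Gamma=\max_t\|\Sigma^{1/2}\theta_t\|_p$, which is finite because the data are bounded. Put $F_j^2=\operatorname{tr}[\Sigma^2h_j(\Sigma)^2]$. We have $\|\Sigma^{1/2}h_j(\Sigma)x_j\|=F_j$ identically, so the $j$th increment of $Y$ has norm at most $F_j(\|\theta_{j-1}\|_\Sigma+|\langle x_j,\theta_{j-1}\rangle|)$. Inequalities 1 and 2 give
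$$
\|Y\|_p\le2p^{3/2}\,\Gamma\sqrt{\operatorname{tr}v(\Sigma)}.\tag{10}
$$

To bound $\Gamma$, apply the same decomposition to a single iterate $w_t$. In that case $v(s)=\sum_{j\le t}(\eta_js\,\Pi_{j,t}(s))^2\le s$, so $\operatorname{tr}v(\Sigma)\le\omega^2$. Also $\|w^*\|_\Sigma\le\omega$, so inequality 1 gives $\|X\|_p\le2p\omega$. Hence $\Gamma\le2p\omega+2\sqrt\omega\,\Gamma$, and $\Gamma\le4p\omega$ for large $m$.

For general $a$, (10) now gives $\|Y\|_p\le8\omega^{1/6}\sqrt L$. By Markov's inequality, $\mathbb P[\|Y\|^2\ge L/8]\le e^{-p}$ for large $m$.

Outside the two exceptional events, (9) yields
$$
\Delta(w(a))\ge\big(\sqrt{L/2}-\sqrt{L/8}\big)^2=L/8>\rho_r(m).
$$
A union bound over $\mathcal A$, with $c$ small enough, finishes the proof. ∎

## Appendix C. The proof of Proposition 4

The candidates are the averages $\overline w_T$, where $T\in[1,\tau_n]$ is a power of two. Let $\widehat R$ be the hold-out risk, and put $P(w)=(3+\|w\|)^2(\log n)^2/n$. Select the candidate $\widehat w$ that minimizes $\widehat R+P/2$.

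Condition on the training data and let $\theta=w-w^*$. The difference $\widehat R(w)-\widehat R(w^*)$ is an average of $n$ independent copies of $\langle x,\theta\rangle^2-2\varepsilon\langle x,\theta\rangle$. This variable has mean $\Delta(w)$. By Assumptions 1 and 2, its second moment is at most $(2+\|\theta\|)^2\Delta(w)\le(3+\|w\|)^2\Delta(w)$.

Chebyshev's inequality and a union bound show that, with probability $1-O(1/\log n)$, every candidate satisfies
$$
|\widehat R(w)-\widehat R(w^*)-\Delta(w)|\le\sqrt{\Delta(w)P(w)}\le\tfrac12\big(\Delta(w)+P(w)\big).
$$
On this event, $\Delta(\widehat w)\le3\Delta(w)+2P(w)$ for every candidate $w$.

The schedule (5) satisfies $\eta_j=\eta_1+\tau_{j-1}\log n/n$. Lemma 5 therefore applies to every candidate with $M=n/(2\log n)$. Let $T$ be the largest power of two not exceeding $M^{1/(2r+b)}$, which is at most $\tau_n$ for large $n$. Since $T^{1+b}\le M$, Lemma 5 gives
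$$
\mathbb E\Delta(\overline w_T)=O(\rho_r(M)),\qquad\mathbb EP(\overline w_T)=O\big((\log n)^2/n\big)=o(\rho_r(M)).
$$
Markov's inequality completes the proof. ∎
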